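\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\fl}{fl}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\Mu}{\mathsf{M}}
\newcommand{\OV}{\mathcal{OV}}
\newcommand{\RES}{\mathcal{R}}
\newcommand{\CC}{\mathcal{C}}

\title{Condition-Free Rounding Errors and Nearly Linear\\ Bit Complexity for Sparse Galerkin Multigrid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rounding perturbs the convergence factor of a standard multigrid $V$-cycle by $O(\kappa^{1/2}\eps)$, where $\kappa$ is the condition number and $\eps$ the unit roundoff. We show that on every sparse, symmetric positive definite Galerkin hierarchy, a $V$-cycle with stable relaxation has an equivalent orthogonal form for which the perturbation is $O(\sum_j j\eps_j)$. Here $\eps_j$ is the unit roundoff on the $j$th finest level, and no condition number appears. The new form acts on multilevel vectors and needs one setup in higher precision. We use it to solve systems with arbitrary right-hand sides at a cost close to the length of the input. Suppose that the level sizes decrease geometrically, that multigrid with point relaxation converges uniformly, that the data have $O(q)$ bits, and that $n$ and the condition numbers are at most $2^q$. Then Boolean circuits with $O(nq\log^2q)$ gates reach relative energy error $2^{-q}$, setup included. For $q=O(\log n)$ and Jacobi relaxation or the additive method, a word RAM does so in $O(n\log\log n)$ time, compared with $O(n\log n)$ for standard multigrid iteration.
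\end{abstract}

\section{Introduction and Notation}

The subject of this paper is the precision, and with it the cost, that multigrid needs to solve
\begin{equation}
Ay=r, \label{ayr}
\end{equation}
where $A\in\R^{n\times n}$ is sparse and symmetric positive definite with condition number $\kappa$, and $r$ is arbitrary. McCormick and Tamstorf \cite{MT}, building on \cite{MBT,TBM}, show that unit roundoff $\eps$ perturbs the energy convergence factor of a $V$-cycle by $O(\kappa^{1/2}\eps)$. A cycle thus carries about $\frac12\log_2\kappa$ bits per unknown in order to gain a bounded number of them, and gaining $q$ bits takes at least of order $nq\log\kappa$ bit operations. When a discrete elliptic problem is solved to full accuracy, both $q$ and $\log\kappa$ are of order $\log n$. Multigrid then spends of order $n\log n$ word operations on an input of $O(n)$ words.

We prove that this loss can be avoided by changing the coordinates in which the cycle is carried out. There are two main results.

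First, every $V$-cycle that satisfies the sparsity and relaxation assumptions (S) and (R) below can be rewritten so that the levels communicate only through sparse isometries. The rounding error of the rewritten cycle does not depend on any condition number (Theorem~\ref{thm:ov}). A bounded number of significand bits then suffices on the finest level, whatever the mesh size or coefficient contrast, as long as the exact cycle converges uniformly. The construction uses only the matrices of the hierarchy. The cycle receives the residual restricted to all levels and returns one correction per level. Some such change of format is necessary (Remark~\ref{rem:nodal}).

Second, suppose that multigrid with point relaxation converges uniformly on a geometrically coarsened hierarchy, that the data have $O(q)$ bits, and that $n$ and the condition numbers are at most $2^q$. Then (\ref{ayr}) can be solved to $q$ bits, from ordinary input to ordinary output, with $O(nq\log^2q)$ Boolean gates (Theorem~\ref{thm:cost}). With schoolbook or Karatsuba multiplication, the whole solve costs a constant times one $q$-bit product with $A$. For $q=O(\log n)$ and Jacobi relaxation or the additive method, the time on a word RAM is $O(n\log\log n)$. These bounds apply, for example, to uniformly elliptic diffusion problems with measurable coefficients (Corollary~\ref{cor}).

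Earlier ways of avoiding the logarithmic factor restrict the problem. Full multigrid takes $O(n)$ arithmetic operations, but stops at discretization accuracy and relies on an approximation property of the solution \cite{TBM}. Compact multigrid, proposed by Pan and Reif \cite{PR} and developed into an $O(n)$-bit storage scheme by Bauer et al.\ \cite{BKMT}, likewise exploits smoothness. The FACR method takes $O(n\log\log n)$ arithmetic operations for any right-hand side, but is tied to separable problems on rectangles \cite{Sw}. For general sparse systems, Kelner \cite{Kel} obtains a bit complexity that is nearly linear in the number of digits but at least quadratic in $n$. We know of no earlier bound of the strength of Theorem~\ref{thm:cost} for variable coefficients and arbitrary right-hand sides.

Several ingredients come from elsewhere. Multilevel vectors are those of Griebel's semidefinite system \cite{Gr}, and they are also the input and output of the cycle in \cite{BKMT}. Bachmayr and Kazeev \cite{BK} removed the effect of conditioning from a tensor representation of the BPX-preconditioned operator on tensor-product grids, by combining derivatives with interpolation analytically. Lemma~\ref{lem:fact} plays a similar role for arbitrary hierarchies. It is modeled on the orthogonal nested bases of $\mathcal H^2$-matrices \cite{Bo} and on the use of Gramians to choose low-roundoff coordinates for digital filters \cite{MR}. The recursion in Section~\ref{sec:ir} is Kie{\l}basi\'nski's binary cascade \cite{Ki}, and the table lookup in Section~\ref{sec:cost} is the Four Russians technique \cite{ADKF}.

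We now fix the notation. Levels are numbered from the \emph{finest}, $j=1$, to the coarsest, $j=\ell$. Let $A_1=A$ and $A_j=P_j^tA_{j-1}P_j$, where $P_j\in\R^{n_{j-1}\times n_j}$ has full column rank. Each matrix is supplied with a \emph{pattern}, that is, a set of positions that contains its nonzeros.
\begin{itemize}
\item[(S)] The pattern of $A_j$ is symmetric, with at most $m$ positions per row. The pattern of $P_j$ has at most $m$ positions per row and column, and no empty row. The pattern of $A_j$ contains the symbolic product of the patterns of $P_j^t$, $A_{j-1}$, and $P_j$.
\end{itemize}
The last condition says that the coarse matrices are sparse without the help of numerical cancellation. The \emph{stencil} of unknown $i$ on level $j$ is the set of columns in row $i$ of the pattern of $A_j$.

We rescale the unknowns on each level by powers of two so that the diagonal $D_j$ of $A_j$ has entries in $[\frac14,1]$. This changes no energy norm, and it gives $\|A_j\|\le m$ in the Euclidean norm. For a vector $z$ on level $j$, write $\|z\|_A=\|A_j^{1/2}z\|$ and $\|z\|_*=\|A_j^{-1/2}z\|$. Then, on the appropriate levels,
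\begin{equation}
\|z\|_A\le m^{\frac12}\|z\|,\quad \|z\|\le m^{\frac12}\|z\|_*,\quad \|P_jz\|_A=\|z\|_A,\quad \|P_j^tz\|_*\le\|z\|_* . \label{norms}
\end{equation}
Pre- and post-relaxation are given by approximate inverses $M_j$ and $N_j$ of the scaled $A_j$. Our assumption on them follows \cite{MT}.
\begin{itemize}
\item[(R)] $\|I-M_jA_j\|_A\le1$ and $\|M_j\|\le\eta$. Computing $M_jz$ with unit roundoff $\eps\le1/\alpha$ commits an error of norm at most $\alpha\eps\|z\|$. The same holds for $N_j$.
\end{itemize}
Both (S) and (R) are in force throughout. The letter $C$ denotes constants that depend only on $m$, $\eta$, and $\alpha$, unless stated otherwise. Terms that refer to level $0$ or $\ell+1$ are zero.

A \emph{multilevel vector} is a list $\yy=(y_1,\dots,y_\ell)$ with $y_j\in\R^{n_j}$. With $\Pi_1=I$ and $\Pi_j=P_2\cdots P_j$, define
\[
S\yy=\sum_j\Pi_jy_j,\qquad S^tr=(\Pi_1^tr,\dots,\Pi_\ell^tr),\qquad \|\yy\|_\Sigma=\sum_j\|y_j\| .
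\]
By (\ref{norms}), for every $e\in\R^n$,
\begin{equation}
\|S\yy\|_A\le m^{\frac12}\|\yy\|_\Sigma,\qquad \|\Pi_j^tAe\|\le m^{\frac12}\|e\|_A . \label{Sb}
\end{equation}

Section~\ref{sec:models} collects the models of arithmetic and cost. The new cycle is constructed in Section~\ref{sec:ov} and analyzed in Section~\ref{sec:theory}. Section~\ref{sec:ir} embeds it in iterative refinement, Section~\ref{sec:cost} counts the work, and Section~\ref{sec:concl} concludes.

\section{Rounding-Error and Cost Models}\label{sec:models}

We use the standard model of floating-point arithmetic \cite[Chapters 2 and 3]{Hi}. The exponent range is unlimited until Section~\ref{sec:cost}, where it is bounded and paid for. If $K$ has at most $s$ nonzeros per row, the Cauchy--Schwarz inequality bounds $\||K|\|$ by $s^{1/2}$ times the largest column norm of $K$, so $\||K|\|\le s^{1/2}\|K\|$. For $s\le C$ and $\eps$ below a constant, it follows that
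\begin{equation}
\fl(c\pm Kz)=c\pm Kz+\delta,\qquad \|\delta\|\le C\eps(\|c\|+\|K\|\,\|z\|). \label{model}
\end{equation}
This holds for any order of summation. It also covers relative errors $O(\eps)$ in the entries of $c$, $z$, and $K$, so we never assume that a matrix is exact in low precision.

Damped Jacobi relaxation is $M_j=\omega D_j^{-1}$, with a fixed rational $\omega\in(0,1]$ such that $\|I-M_jA_j\|_A\le1$. It satisfies (R) with $\eta=4$ and an absolute constant $\alpha$. For Gauss--Seidel, $M_j^{-1}$ is the lower triangular part of $A_j$. Hence $z^tM_j^{-1}z=\frac12z^t(A_j+D_j)z\ge\frac18\|z\|^2$ and $\|M_j\|\le8$. Componentwise backward stability of substitution \cite[Chapter 8]{Hi} then gives an $\alpha$ that depends only on $m$. A fixed number of sweeps of either method, including none, again satisfies (R). Thus $V(\mu,\nu)$-cycles are covered, with constants that depend only on $m$, $\mu$, and $\nu$.

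We measure cost in two ways. The first counts the gates of a Boolean circuit whose wiring may depend on the patterns and word lengths, but not on the numerical data. Let $O(\Mu(b))$ be the cost of multiplying $b$-bit integers. We consider $\Mu(b)=b\log b$ \cite{HH}, and $\Mu(b)=b^\gamma$ with $1<\gamma\le2$, which covers the schoolbook and Karatsuba methods. Floating-point addition, multiplication, division, and square root on numbers of total length $b$ then cost $O(\Mu(b))$ \cite{BZ}. The second measure is time on a word RAM with $\Theta(\log n)$-bit words and the usual integer arithmetic, shift, and Boolean instructions. This measure includes all addressing.

\section{Orthogonal $V$-Cycle}\label{sec:ov}

The standard $V$-cycle for (\ref{ayr}) with zero initial guess sets $r_1=r$ and computes
\begin{align}
x_j&=M_jr_j, & r_{j+1}&=P_{j+1}^t(r_j-A_jx_j), & j&=1,\dots,\ell, \label{Vdown}\\
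\tilde z_j&=x_j+P_{j+1}z_{j+1}, & z_j&=\tilde z_j+N_j(r_j-A_j\tilde z_j), & j&=\ell,\dots,1. \label{Vup}
\end{align}
We write $Vr=z_1$ for the result and $\rho^*=\|I-VA\|_A$ for the exact convergence factor.

A smooth correction $z_j$ can have a Euclidean norm far above its energy norm, and this is why rounding it is harmful. Relaxation on the finer levels, however, needs only the residuals that $z_j$ produces there, and those are bounded by its energy norm. The next lemma stores all of these residuals isometrically in at most $mn_j$ numbers.

\begin{lem}{\bf Sparse Orthogonal Factorization.}\label{lem:fact}
There are matrices $G_j$, $H_j$, and $Q_j$, with $Q_1=0$, such that
\begin{equation}
A_j=H_jG_j,\qquad G_{j-1}P_j=Q_jG_j,\qquad H_j^tH_j+Q_j^tQ_j=I . \label{fact}
\end{equation}
Each has at most $m^2$ nonzeros per row and column, and $G_j$ has at most $mn_j$ rows. Moreover,
\begin{equation}
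\|G_jz\|\le(mj)^{\frac12}\|z\|_A,\qquad \|G_j^tv\|_*\le(mj)^{\frac12}\|v\|,\qquad \|G_j\|\le mj^{\frac12}. \label{Gb}
\end{equation}
\end{lem}

\begin{proof}
For each unknown $c$ on level $j-1$, choose a \emph{parent} $i$ on level $j$ such that $(c,i)$ is in the pattern of $P_j$. Each unknown then has at most $m$ children. We construct $G_j$ by induction on $j$ as a stack of blocks $G_{j,i}$, one for each unknown $i$. Each block will have at most $m$ rows and will vanish in the columns outside the stencil of $i$.

Let $X_{j,i}$ consist of row $i$ of $A_j$, followed by the matrices $G_{j-1,c}P_j$ for all children $c$ of $i$. Suppose that column $i'$ of $G_{j-1,c}P_j$ is nonzero. Then $P_j$ has a nonzero entry $(c',i')$ with $c'$ in the stencil of $c$. The positions $(c,i)$, $(c,c')$, and $(c',i')$ place $(i,i')$ in the symbolic product, so $i'$ is in the stencil of $i$ by (S). Thus $X_{j,i}$ vanishes outside that stencil and has rank at most $m$. Take any factorization
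\begin{equation}
X_{j,i}=U_{j,i}G_{j,i} \label{local}
\end{equation}
in which the columns of $U_{j,i}$ are an orthonormal basis of the range of $X_{j,i}$. Then $G_{j,i}=U_{j,i}^tX_{j,i}$ has the required form.

Every unknown on level $j-1$ has exactly one parent. Stacking (\ref{local}) over $i$ and permuting rows therefore gives
\[
\begin{bmatrix}A_j\\G_{j-1}P_j\end{bmatrix}=\begin{bmatrix}H_j\\Q_j\end{bmatrix}G_j ,
\]
where the first factor on the right is a row permutation of $\operatorname{diag}(U_{j,i})$. This proves (\ref{fact}), and the block structure gives the sparsity counts. Finally,
\[
\|G_jz\|^2=\|A_jz\|^2+\|G_{j-1}P_jz\|^2\le m\|z\|_A^2+m(j-1)\|P_jz\|_A^2=mj\|z\|_A^2
\]
by induction. The other two bounds follow by duality and from (\ref{norms}).
\end{proof}

Algorithm~\ref{alg:ov} uses these factors in place of $P_j$ and $P_j^t$. Its input is $\ff\approx S^tr$, and its output $\yy$ represents the correction $S\yy$. In exact arithmetic, $G_j^tp_j$ is the change in the level-$j$ residual caused by pre-relaxation on the finer levels, and $s_j=G_jz_j$. The cycle takes $O(\sum_jn_j)$ arithmetic operations besides relaxation.

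\begin{algorithm}[ht]
\caption{Orthogonal $V$-Cycle $\yy=\OV(\ff)$}\label{alg:ov}
\begin{algorithmic}[1]
\Statex For $j=1,\dots,\ell$, with unit roundoff $\eps_j$:
\State \quad $p_j\leftarrow Q_j^tv_{j-1}$ \Comment{Transfer from the finer level ($p_1=0$)}
\State \quad $r_j\leftarrow f_j-G_j^tp_j$ \Comment{Form the right-hand side}
\State \quad $x_j\leftarrow M_jr_j$ \Comment{Pre-relax}
\State \quad $v_j\leftarrow p_j+H_j^tx_j$ \Comment{Record the effect on coarser levels}
\Statex For $j=\ell,\dots,1$, with unit roundoff $\eps_j$:
\State \quad $u_j\leftarrow Q_{j+1}s_{j+1}$ \Comment{Transfer from the coarser level ($u_\ell=0$)}
\State \quad $w_j\leftarrow r_j-A_jx_j-H_ju_j$ \Comment{Form the corrected residual}
\State \quad $y_j\leftarrow x_j+N_jw_j$ \Comment{Post-relax}
\State \quad $s_j\leftarrow u_j+G_jy_j$ \Comment{Record the effect on finer levels}
\end{algorithmic}
\end{algorithm}

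The two sweeps do not amplify perturbations, in the following sense.

\begin{lem}{\bf Sweep Estimates.}\label{lem:sweep}
\begin{itemize}
\item[(a)] If $v_j=Q_j^tv_{j-1}+H_j^tx_j+d_j$ for all $j$, then
$\|v_j\|\le(\sum_{k\le j}\|x_k\|^2)^{1/2}+\sum_{k\le j}\|d_k\|$.
\item[(b)] If $\psi_j=Q_{j+1}\psi_{j+1}+d_j$ for all $j$, then $\|\psi_j\|\le\sum_k\|d_k\|$ and
$\sum_j\|H_j\psi_j\|\le\sum_kk^{1/2}\|d_k\|$.
\end{itemize}
\end{lem}

\begin{proof}
By (\ref{fact}), the matrix $[H_j^t\ \ Q_j^t]$ has norm one. If all $d_k$ vanish in (a), then $\|v_j\|^2\le\|v_{j-1}\|^2+\|x_j\|^2$. By linearity, each $d_k$ adds at most $\|d_k\|$. For (b), linearity lets us assume that only one $d_k$ is nonzero. Then $\psi_j=0$ for $j>k$, $\psi_k=d_k$, and $\|\psi_j\|^2=\|H_j\psi_j\|^2+\|\psi_{j-1}\|^2$ for $j\le k$. Hence $\|\psi_j\|\le\|d_k\|$ and $\sum_{j\le k}\|H_j\psi_j\|^2=\|d_k\|^2$. The Cauchy--Schwarz inequality completes the proof.
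\end{proof}

\section{Finite Precision $V$-Cycle Theory}\label{sec:theory}

The error bound involves two parameters, one for the arithmetic and one for the accuracy of the input:
\[
\tau=\sum_{j=1}^\ell j\,\eps_j,\qquad \phi=\|\ff-S^tr\|_\Sigma .
\]
Rounding $f_j$ and the matrices to the working precision is part of the algorithm and is not charged to $\phi$.

\begin{thm}{\bf Condition-Free Error Estimate.}\label{thm:ov}
Under (S) and (R), there is a constant $C=C(m,\eta,\alpha)$ such that, if $\tau\le1/C$, the computed result $\yy$ of Algorithm~\ref{alg:ov} satisfies
\begin{equation}
\|S\yy-Vr\|_A\le C(\tau\|A^{-1}r\|_A+\phi),\qquad \max_j\|y_j\|\le C(\|A^{-1}r\|_A+\phi). \label{main}
\end{equation}
In particular, for $\ff=S^tr$,
\[
\|S\yy-A^{-1}r\|_A\le(\rho^*+C\tau)\|A^{-1}r\|_A .
\]
\end{thm}

\begin{proof}
The symbols of Algorithm~\ref{alg:ov} now denote computed quantities. Let $\delta_j^i$ be the result of line $i$ on level $j$, minus the exact value of its right-hand side at the computed arguments. In line 2, that exact value is taken with $\Pi_j^tr$ in place of $f_j$. Set
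\[
\Delta=\sum_j\Big(j^{\frac12}\sum_{i\in\{1,4,5,8\}}\|\delta_j^i\|+\sum_{i\in\{2,3,6,7\}}\|\delta_j^i\|\Big),\qquad \Theta=\|A^{-1}r\|_A+\Delta .
\]
The first four steps below treat the $\delta_j^i$ as arbitrary vectors, with $\delta_1^1=0$ and $\delta_\ell^5=0$. The fifth bounds them.

\begin{itemize}
\item \emph{Lines 1--4.} Put $\bar r_j=\Pi_j^tr-G_j^tp_j$, so that $\bar r_1=r$ and $r_j=\bar r_j+\delta_j^2$. By (\ref{fact}), $G_{j+1}^tQ_{j+1}^t=P_{j+1}^tG_j^t$ and $G_j^tH_j^t=A_j$. Therefore
\begin{equation}
x_j=M_j\bar r_j+\xi_j,\qquad \bar r_{j+1}=P_{j+1}^t(\bar r_j-A_jx_j)+\zeta_{j+1}, \label{pdown}
\end{equation}
where $\xi_j=M_j\delta_j^2+\delta_j^3$ and $\zeta_{j+1}=-P_{j+1}^tG_j^t\delta_j^4-G_{j+1}^t\delta_{j+1}^1$. From (R), (\ref{norms}), and (\ref{Gb}),
\begin{equation}
\sum_j(\|\xi_j\|+\|\zeta_{j+1}\|_*)\le C\Delta . \label{xizeta}
\end{equation}
Let $e_j=A_j^{-1}\bar r_j-x_j$. Then (R) and (\ref{pdown}) give
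\begin{equation}
\|e_j\|_A\le\|\bar r_j\|_*+\|\xi_j\|_A,\qquad \|\bar r_{j+1}\|_*\le\|e_j\|_A+\|\zeta_{j+1}\|_* . \label{ej}
\end{equation}
Iterating (\ref{ej}) bounds $\|\bar r_j\|_*$, and hence $r_j$ and $x_j$. Lemma~\ref{lem:sweep}(a), with $d_j=\delta_j^1+\delta_j^4$, then bounds $v_j$ and $p_j$:
\begin{equation}
\|\bar r_j\|_*,\ \|r_j\|,\ \|x_j\|\le C\Theta,\qquad \|v_j\|,\ \|p_j\|\le Cj^{\frac12}\Theta . \label{sizedown}
\end{equation}

\item \emph{Lines 5--8.} For the analysis only, form the exact sums $z_j=y_j+P_{j+1}z_{j+1}$ and $\tilde z_j=x_j+P_{j+1}z_{j+1}$. Then $z_1=S\yy$. Let $\psi_j=u_j-G_jP_{j+1}z_{j+1}$. From (\ref{fact}),
\[
s_j=G_jz_j+\psi_j+\delta_j^8,\qquad \psi_j=Q_{j+1}(\psi_{j+1}+\delta_{j+1}^8)+\delta_j^5 .
\]
Lemma~\ref{lem:sweep}(b) gives $\|\psi_j\|\le\Delta$ and $\sum_j\|H_j\psi_j\|\le\Delta$. Since $H_jG_j=A_j$, line 6 reads
\begin{equation}
w_j=\bar r_j-A_j\tilde z_j+\delta_j^2+\delta_j^6-H_j\psi_j . \label{wj}
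\end{equation}
With $\chi_j=N_j(\delta_j^2+\delta_j^6-H_j\psi_j)+\delta_j^7$, line 7 becomes
\begin{equation}
z_j=\tilde z_j+N_j(\bar r_j-A_j\tilde z_j)+\chi_j,\qquad \sum_j\|\chi_j\|\le C\Delta . \label{pup}
\end{equation}
If all $\delta_j^i$ vanish, then (\ref{pdown}) and (\ref{pup}) are (\ref{Vdown}) and (\ref{Vup}), so $z_1=Vr$.

\item \emph{Energy of the errors.} Let $\Gamma_j=\sum_{k\ge j}(\|\xi_k\|_A+\|\chi_k\|_A+2\|\zeta_{k+1}\|_*)$, which is at most $C\Delta$ by (\ref{xizeta}) and (\ref{pup}). We show by downward induction that
\begin{equation}
\|A_j^{-1}\bar r_j-z_j\|_A\le\|A_j^{-1}\bar r_j-\tilde z_j\|_A+\|\chi_j\|_A\le\|\bar r_j\|_*+\Gamma_j . \label{energy}
\end{equation}
The first inequality follows from (\ref{pup}) and (R). For $j=\ell$, the second follows from (\ref{ej}). For $j<\ell$, we use the energy-orthogonal splitting of \cite[Section 5]{MBT}. Write $e_j=e^\perp+P_{j+1}e^c$, where
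\[
e^c=A_{j+1}^{-1}P_{j+1}^tA_je_j=A_{j+1}^{-1}(\bar r_{j+1}-\zeta_{j+1}).
\]
The induction hypothesis gives $\|e^c-z_{j+1}\|_A\le\|e^c\|_A+\beta$ with $\beta=\Gamma_{j+1}+2\|\zeta_{j+1}\|_*$. Consequently,
\[
\|A_j^{-1}\bar r_j-\tilde z_j\|_A^2=\|e^\perp\|_A^2+\|e^c-z_{j+1}\|_A^2\le(\|e_j\|_A+\beta)^2 ,
\]
and (\ref{ej}) completes the induction.

\item \emph{Sizes in lines 5--8.} From (\ref{energy}), (\ref{sizedown}), and (\ref{wj}), and then from (\ref{Gb}) and $\|\psi_j\|\le\Delta$,
\begin{equation}
\|z_j\|_A,\ \|w_j\|,\ \|y_j\|\le C\Theta,\qquad \|u_j\|,\ \|s_j\|\le Cj^{\frac12}\Theta . \label{sizeup}
\end{equation}

\item \emph{Local rounding errors.} Let $\phi_j=\|f_j-\Pi_j^tr\|$, so that $\|f_j\|\le C\Theta+\phi_j$ by (\ref{Sb}). Insert (\ref{sizedown}) and (\ref{sizeup}) into (\ref{model}) and (R), using $\|H_j\|,\|Q_j\|\le1$ and $\|G_j\|\le mj^{1/2}$:
\[
\|\delta_j^2\|\le C(j\eps_j\Theta+\phi_j),\qquad \|\delta_j^i\|\le Cj^{\frac12}\eps_j\Theta\quad(i\ne2).
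\]
Summing gives $\Delta\le C\tau(\|A^{-1}r\|_A+\Delta)+C\phi$. For $C\tau\le\frac12$, this implies
\begin{equation}
\Delta\le2C(\tau\|A^{-1}r\|_A+\phi). \label{Delta}
\end{equation}

\item \emph{Accumulated error.} The vector $z_1$ is a linear function of $r$ and the $\delta_j^i$. Thus $z_1-Vr$ is the value of $z_1$ for $r=0$ and the same $\delta_j^i$. In that case, (\ref{sizeup}) bounds its energy norm by $C\Delta$. Together with (\ref{Delta}), this proves the first bound in (\ref{main}). The second follows from (\ref{sizeup}) and (\ref{Delta}).\qedhere
\end{itemize}
\end{proof}

\begin{rem}
The choice $\eps_j=\eps j^{-3}$ gives $\tau<2\eps$. If $\rho^*$ is bounded away from one, the finest level thus needs $O(1)$ significand bits and level $j$ needs $3\log_2j$ more. This reverses the progressive precision of \cite{MBT}, in the direction that \cite{BKMT} uses for storage. If all levels share one format, then $\tau\le\ell^2\eps$, and $2\log_2\ell+O(1)$ bits suffice.
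\end{rem}

\begin{rem}\label{rem:nodal}
No method that returns a single fine-level floating-point vector can satisfy such a bound. The following example quantifies an observation in \cite[Remark 4.2]{MBT}. Let $A=\operatorname{tridiag}(-1,2,-1)$ have order $n=2k-1$, and let $r$ be twice the $k$th unit vector. The solution is $e_i=\min(i,2k-i)$, and $\|e\|_A^2=2k$. Let $y$ be any floating-point vector with unit roundoff $\eps$, and suppose that $Y=y_k>0$. On the way from $y_0=0$ to $y_k$, the upward steps that end above $Y/2$ rise by at least $Y/2$ in total, and each rises by at least $\eps Y/2$. The same holds from the other end, so $\|y\|_A^2\ge\eps Y^2/2$. Hence
\[
\|y-e\|_A^2=\|y\|_A^2-4Y+2k\ge2k-\frac8\eps=\Big(1-\frac8{(n+1)\eps}\Big)\|e\|_A^2 ,
\]
which also holds if $Y\le0$. Since $\kappa^{1/2}$ is of order $n$, almost no reduction is possible when $\kappa^{1/2}\eps\gg1$.
\end{rem}

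\section{Cascaded Iterative Refinement}\label{sec:ir}

Iteration requires residuals, and forming them through $S\yy$ would bring back the condition number. They can be computed from the same factors. Given $\ff$ and $\yy$, let $\RES(\ff,\yy)$ denote Algorithm~\ref{alg:ov} with line 3 replaced by $x_j\leftarrow y_j$, line 7 omitted, and $\ww=(w_1,\dots,w_\ell)$ returned.

\begin{lem}{\bf Residual Error Estimate.}\label{lem:res}
With unit roundoff $\eps\le1/(C\ell)$ on all levels, the computed $\ww=\RES(\ff,\yy)$ satisfies
\[
\|\ww-(\ff-S^tAS\yy)\|_\Sigma\le C\eps(\|\ff\|_\Sigma+\ell^3\|\yy\|_\Sigma).
\]
\end{lem}

\begin{proof}
In exact arithmetic, (\ref{fact}) gives $G_{j+1}^tp_{j+1}=P_{j+1}^t(G_j^tp_j+A_jy_j)$ and $u_j=G_jP_{j+1}z_{j+1}$, where $z_j=y_j+P_{j+1}z_{j+1}$. Thus
\[
G_j^tp_j=\sum_{k<j}\Pi_j^tA\Pi_ky_k,\qquad H_ju_j=\sum_{k>j}\Pi_j^tA\Pi_ky_k ,
\]
and $w_j=f_j-\Pi_j^tAS\yy$.

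Now let $Y=\|\yy\|_\Sigma$. By (\ref{model}), the computed quantities satisfy
\[
\|v_j\|\le(1+C\eps)(\|v_{j-1}\|+\|y_j\|),\qquad \|s_j\|\le(1+C\eps)(\|s_{j+1}\|+m\ell^{\frac12}\|y_j\|).
\]
Hence $\|p_j\|,\|v_j\|\le CY$ and $\|u_j\|,\|s_j\|\le C\ell^{1/2}Y$. Since $\|Q_j\|\le1$, local errors at worst add along each sweep. The accumulated errors in $p_j$ and $u_j$ are therefore at most $C\ell\eps Y$ and $C\ell^{3/2}\eps Y$, respectively. By (\ref{Gb}) and (\ref{model}), the error in $w_j$ is at most $C\eps(\|f_j\|+\ell^{3/2}Y)$. Summing over $j$ proves the lemma.
\end{proof}

Let the \emph{basic step} $\mathcal B$ be either $\OV$ or the additive step $y_j\leftarrow\omega D_j^{-1}f_j$, $1\le j\le\ell$, with a fixed rational $\omega\in(0,1]$. The latter is one step of the diagonally scaled BPX iteration \cite{BPX}. Assume that a constant $\rho<1$ is known such that, in exact arithmetic,
\begin{equation}
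\|e-S\mathcal B(S^tAe)\|_A\le\rho\|e\|_A\quad\text{for all }e . \label{rho}
\end{equation}
For $\OV$, this says that $\rho^*\le\rho$. With unit roundoff $\eps\le1/(C\ell^2)$ on all levels and $\phi=\|\ff-S^tAe\|_\Sigma$, the computed $\yy=\mathcal B(\ff)$ satisfies
\begin{equation}
\|e-S\yy\|_A\le(\rho+C\ell^2\eps)\|e\|_A+C\phi,\qquad \|\yy\|_\Sigma\le C\ell(\|e\|_A+\phi). \label{basic}
\end{equation}
For $\OV$, this is Theorem~\ref{thm:ov}. For the additive step, it follows from (\ref{Sb}), because $\|\yy-\mathcal B(S^tAe)\|_\Sigma\le4\phi+C\eps\|\ff\|_\Sigma$.

Fix $a\in[\frac12,1)$ with $a^2>\rho$. For constants $C_1,C_2\ge1$ to be chosen, put
\[
a_k=a^{2^k+1},\qquad \Lambda_k=4^kC_1\ell,
\]
and let $\eps^{(k)}$ be the largest power of two that does not exceed $a_k/(C_2\ell^3\Lambda_k^2)$. Then
\begin{equation}
a_{k-1}^2=a\,a_k,\qquad \log_2(1/\eps^{(k)})=O(2^k+\log\ell). \label{bits}
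\end{equation}

\begin{algorithm}[ht]
\caption{Cascade $\yy=\CC_k(\ff)$, with unit roundoff $\eps^{(k)}$ outside the recursive calls}\label{alg:c}
\begin{algorithmic}[1]
\State $\ff\leftarrow\fl(\ff)$ \Comment{Round the input}
\State \textbf{if} $k=0$ \textbf{then return} $\mathcal B(\ff)$
\State $\yy'\leftarrow\CC_{k-1}(\ff)$ \Comment{Leading half of the digits}
\State $\ff'\leftarrow\RES(\ff,\yy')$ \Comment{Multilevel residual}
\State $\yy''\leftarrow\CC_{k-1}(\ff')$ \Comment{Trailing half of the digits}
\State \Return $\yy'+\yy''$
\end{algorithmic}
\end{algorithm}

The matrix $S^tAS$ is singular, and a rounded residual generally lies outside its range. The next lemma allows for this.

\begin{lem}{\bf Cascade Error Estimate.}\label{lem:cascade}
Let $C_1$ and $C_2$ be sufficiently large, depending only on $m,\eta,\alpha,\rho$, and $a$. If
\[
\|e\|_A\le\sigma\quad\text{and}\quad\|\ff-S^tAe\|_\Sigma\le a_k\sigma/\Lambda_k ,
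\]
then the computed $\yy=\CC_k(\ff)$ satisfies $\|e-S\yy\|_A\le a_k\sigma$ and $\|\yy\|_\Sigma\le\Lambda_k\sigma$.
\end{lem}

\begin{proof}
Write $\eps=\eps^{(k)}$. The constants $C$ below do not depend on $k$, $C_1$, or $C_2$. By (\ref{Sb}), $\|\ff\|_\Sigma\le C\ell\sigma$, so line 1 changes $\ff$ by at most $C\ell\eps\sigma$. For $k=0$, (\ref{basic}) gives
\[
\|e-S\yy\|_A\le(\rho+C/C_2+C/C_1)\sigma\le a^2\sigma,\qquad \|\yy\|_\Sigma\le C\ell\sigma\le\Lambda_0\sigma .
\]
For $k\ge1$, we use induction. Put $\beta=a_{k-1}^2\sigma/\Lambda_{k-1}$. By (\ref{bits}), $\beta=4a\,a_k\sigma/\Lambda_k$, so the input satisfies $\|\ff-S^tAe\|_\Sigma\le\beta/2$.
\begin{itemize}
\item \emph{Line 1.} Since $C\ell\eps\sigma\le\beta/4$, the rounded input satisfies $\|\ff-S^tAe\|_\Sigma\le3\beta/4$.

\item \emph{Line 3.} Since $\beta\le a_{k-1}\sigma/\Lambda_{k-1}$, the induction hypothesis applies. With $e'=e-S\yy'$ and $\sigma'=a_{k-1}\sigma$, it gives $\|e'\|_A\le\sigma'$ and $\|\yy'\|_\Sigma\le\Lambda_{k-1}\sigma$.

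\item \emph{Line 4.} By Lemma~\ref{lem:res}, the rounding error is at most $C\eps\ell^3\Lambda_k\sigma\le\beta/4$. Hence $\|\ff'-S^tAe'\|_\Sigma\le\beta=a_{k-1}\sigma'/\Lambda_{k-1}$.

\item \emph{Line 5.} The induction hypothesis for $e'$ and $\sigma'$ gives $\|e'-S\yy''\|_A\le a_{k-1}^2\sigma=a\,a_k\sigma$ and $\|\yy''\|_\Sigma\le\Lambda_{k-1}\sigma$.

\item \emph{Line 6.} The rounding error is at most $C\eps\Lambda_k\sigma\le(1-a)a_k\sigma$, both in $\|\cdot\|_\Sigma$ and, after applying $S$, in energy. Thus $\|e-S\yy\|_A\le a_k\sigma$ and $\|\yy\|_\Sigma\le(2\Lambda_{k-1}+1)\sigma\le\Lambda_k\sigma$.\qedhere
\end{itemize}
\end{proof}

By (\ref{bits}), a call that gains of order $2^k$ bits works with $O(2^k+\log\ell)$ bits. In standard coordinates, $\log\kappa$ would stand in place of $\log\ell$, and the many calls with small $k$ would dominate the cost.

\section{Complexity Theory}\label{sec:cost}

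\begin{thm}{\bf Cost of a Full-Precision Solve.}\label{thm:cost}
Assume (S) and the following.
\begin{itemize}
\item[(i)] $n_j\le\theta n_{j-1}$ for a constant $\theta<1$, and $n_\ell\le m$.
\item[(ii)] $q\ge\max(2,\log_2n)$ is an integer. Before scaling, the entries of $A$, $r$, and the $P_j$ are integer multiples of $2^{-q}$ of magnitude at most $2^q$, and every $A_j$ has condition number at most $2^q$.
\item[(iii)] Bound (\ref{rho}) holds with a known constant $\rho<1$, either for the additive step or for a $V(\mu,\nu)$-cycle with damped Jacobi or Gauss--Seidel relaxation.
\end{itemize}
Then a vector $\hat y\in\R^n$ with $\|\hat y-A^{-1}r\|_A\le2^{-q}\|A^{-1}r\|_A$ can be computed from $A$, $r$, and the $P_j$ at the following cost, setup included.
\begin{itemize}
\item[(a)] $O(nq\log^2q)$ Boolean gates suffice. If multiplication is performed at cost $\Mu(b)=b^\gamma$, $1<\gamma\le2$, then the count is $O(n\Mu(q))$.
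\item[(b)] If $q=O(\log n)$ and (iii) holds for the additive step or with Jacobi relaxation, then $O(n\log\log n)$ time suffices on a word RAM.
\end{itemize}
The implied constants depend only on $m,\theta,\rho,\mu,\nu,\omega,\gamma$ and, in (b), on the bound for $q/\log n$.
\end{thm}

\begin{proof}[Proof of (a)]
By (i), $\sum_jn_j=O(n)$ and $\ell=O(\log n)=O(q)$. We may assume that $r\ne0$.
\begin{itemize}
\item \emph{Setup.} Compute the $A_j$, their scalings, and $\ff=S^tr$ exactly. On level $j$, these numbers are dyadic and have $O(jq)$ bits. The Gram matrices $W_{j,i}=X_{j,i}^tX_{j,i}=G_{j,i}^tG_{j,i}$ satisfy
\[
W_{j,i}=A_j(i,:)^tA_j(i,:)+\sum_{c\text{ child of }i}P_j^tW_{j-1,c}P_j .
\]
Each is supported on a principal submatrix of order at most $m$, and its entries are dyadic with $O(j^2q)$ bits. Compute these exactly as well.

Symmetric Gaussian elimination in rational arithmetic, skipping zero pivots, gives $W_{j,i}=B^tEB$, with $B$ of full row rank and $E$ positive and diagonal. Set
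\[
G_{j,i}=E^{\frac12}B,\qquad U_{j,i}=X_{j,i}B^t(BB^t)^{-1}E^{-\frac12}.
\]
Then $U_{j,i}^tU_{j,i}=I$, and (\ref{local}) holds because $B$ and $X_{j,i}$ have the same row space. Every row of $X_{j,i}$ is a rational vector times the square root of a rational number. Therefore every entry of $G_j$, $H_j$, and $Q_j$ is a signed square root of a fraction, and that fraction is found by $O(1)$ operations on $O(j^2q)$-bit integers. One division and one square root give the entry to $O(q)$ significant bits. The total cost is
\[
\sum_jO(n_j\Mu(j^2q))=O\Big(n\Mu(q)\sum_j\theta^{j-1}j^4\Big)=O(n\Mu(q)).
\]
Rounded copies for $O(\log q)$ precisions fit within this bound. Padding every $G_{j,i}$ with zeros to $m$ rows makes the wiring independent of the data.

\item \emph{Accuracy of the cascade.} By (ii), the eigenvalues of the unscaled $A$ lie in $[2^{-2q},2^{2q}]$. Hence $e=A^{-1}r$ satisfies $2^{-2q}\le\|e\|_A\le\sigma:=2^{3q}$. Let $k^*$ be the least index with $a_{k^*}\le2^{-6q-1}$, so that $2^{k^*}=O(q)$. By Lemma~\ref{lem:cascade}, $\yy=\CC_{k^*}(\ff)$ satisfies
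\[
\|e-S\yy\|_A\le2^{-3q-1},\qquad \|\yy\|_\Sigma\le2^{O(q)} .
\]

\item \emph{Output.} Evaluate $\hat z_j=\fl(y_j+P_{j+1}\hat z_{j+1})$ for $j=\ell,\dots,1$ with unit roundoff $\eps$. After scaling, (ii) gives $\|A_j^{-1}\|\le4\cdot2^q$, and thus $\|P_j\|\le2^{O(q)}$ by (\ref{norms}). The local error on level $j$ therefore has energy norm at most $2^{O(q)}\eps(\|y_j\|+\|\hat z_{j+1}\|_A)$. Interpolation preserves energy, so these errors at worst add. With $O(q)$-bit significands, we obtain $\|\hat z_1-S\yy\|_A\le2^{-3q-1}$. Undoing the scaling of $\hat z_1$ gives $\hat y$, with error at most $2^{-3q}\le2^{-q}\|e\|_A$. This step costs $O(n\Mu(q))$.

\item \emph{Exponent range.} The size estimates in the proofs above bound all floating-point quantities by $2^{O(q)}$. Flush to zero every number below $2^{-C_3q}$, including matrix entries. This adds at most $2^{-C_3q+O(q)}$ to the norm of each local error, where the $O(q)$ term does not depend on $C_3$. In every nested call, both $\eps^{(k)}$ and the value of $\sigma$ used in Lemma~\ref{lem:cascade} are at least $2^{-O(q)}$. For large $C_3$, the added error is thus below $\eps^{(k)}\sigma$, which the estimates for that call already allow in each local error. It is also negligible in the output step. Hence $O(\log q)$ exponent bits suffice.

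\item \emph{Cost of the cascade.} There are $2^{k^*-k}$ calls of $\CC_k$. Apart from its recursive calls, each performs $O(n)$ operations on numbers of length $O(2^k+\log q)$, by (\ref{bits}). The total is
\[
O\Big(nq\sum_{k=0}^{k^*}2^{-k}\,\Mu(2^k+\log q)\Big).
\]
The sum is $O(\log^2q)$ for $\Mu(b)=b\log b$, and it is $O(q^{\gamma-1})$ for $\Mu(b)=b^\gamma$.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of (b)]
We run the same algorithm, but pack many short numbers into one word. The main point is that (S) supplies the locality that packing requires.
\begin{itemize}
\item \emph{Setup and output.} On level $j$, the numbers occupy $O(j^2)$ words. Each unknown takes time polynomial in $j$, plus $O(\log\log n)$ for Newton square roots. Leading bits are located by table lookup, so that floating-point sums and products of $O(1)$-word numbers take constant time. Setup and output thus take $O(n\log\log n)$ time. We store $\omega D_j^{-1}$, so no further division is needed.

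\item \emph{Packets.} Let $b_k=\Theta(2^k+\log\log n)$ be the length of a number in $\CC_k$. Put $g=g_k=\max(1,\lfloor c_0\log_2n/b_k\rfloor)$ for a small constant $c_0$. The parent relation of Lemma~\ref{lem:fact} makes the unknowns into a forest with at most $m$ roots and at most $m$ children per vertex.

Fix a level $j$ and traverse levels $j,\dots,\ell$ of the forest from fine to coarse. Cut off the remaining subtree of a vertex if it contains at least $g$ vertices of level $j$, or if the vertex is a root. This partitions these levels into at most $n_j/g+m$ connected \emph{pieces}. The level-$j$ vertices of a piece, of which there are at most $mg$, form a \emph{packet}. Every vector in the algorithm has at most $m$ entries per unknown. We store it packet by packet, in $O(1)$ words each.

\item \emph{Few packets interact.} Each vector operation consists of updates $x\leftarrow x\pm Kz$, where $K$ links an unknown only to its stencil, its parent, or its children. Copying and rounding between the formats $k$ and $k-1$ are the case $K=I$. Let $\mathcal X$ and $\mathcal Z$ be the partitions that define the packets of $x$ and $z$. We claim that $K$ links at most $(m+1)(|\mathcal X|+|\mathcal Z|)$ pairs of packets.

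Call two unknowns on one level \emph{coupled} if each is in the stencil of the other. Every unknown is coupled to itself, and by (S), coupled unknowns have coupled parents. Suppose that $X\in\mathcal X$ and $Z\in\mathcal Z$ contain a coupled pair, and that the top vertex of $X$ is on a level no coarser than that of $Z$. Follow parents from both vertices until the top of $X$ is reached. The second path remains in $Z$, so $Z$ meets the stencil of the top of $X$. At most $m$ pieces $Z$ can do so. By symmetry, there are at most $m(|\mathcal X|+|\mathcal Z|)$ such pairs.

It remains to count links from a child to its parent. If the child is not the top of its piece, then both pieces contain the parent, and the pair has been counted. Otherwise there is at most one such link per piece. This proves the claim.

\item \emph{Table lookup.} The block of $K$ that belongs to a linked pair has $O(g)$ nonzeros. With their positions inside the packets, they occupy $O(g(b_k+\log g))=O(gb_k)$ bits. Updating one packet from another is therefore a fixed function of $O(gb_k)$ bits. This includes changes of format, since $b_{k-1}=\Theta(b_k)$. If $g$ is bounded by a suitable constant, we evaluate the function directly in constant time. Otherwise, for small $c_0$, its argument has at most $\frac12\log_2n$ bits, and we tabulate it in $n^{1/2}(\log n)^{O(1)}$ time. Processing $K$ block by block affects only the order of summation, which (\ref{model}) allows. Forming the packets and blocks on all levels takes $O(n)$ time for each of the $k^*+1=O(\log\log n)$ formats.

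\item \emph{Total.} Apart from its recursive calls, $\CC_k$ now takes $O(n/g_k+\ell)=O(nb_k/\log n+\ell)$ time. Since $2^{k^*}=O(\log n)$, the cascade takes
\[
\sum_{k=0}^{k^*}2^{k^*-k}\,O\Big(\frac{n(2^k+\log\log n)}{\log n}+\ell\Big)=O(n\log\log n).\qedhere
\]
\end{itemize}
\end{proof}

\begin{cor}{\bf Diffusion with Rough Coefficients.}\label{cor}
Consider linear finite elements with homogeneous Dirichlet conditions on uniform, shape-regular refinements of a fixed simplicial mesh of a Lipschitz polygon or polyhedron in $\R^d$, $d=2,3$. Let $A$ be symmetric, have the pattern of the stiffness matrix of the Laplacian, and be spectrally equivalent to that matrix uniformly in $n$. If $A$ and $r$ have $O(\log n)$-bit fixed-point entries, then (\ref{ayr}) can be solved to relative energy error $n^{-c}$, for any fixed $c$, with $O(n\log n(\log\log n)^2)$ gates, or in $O(n\log\log n)$ time on a word RAM.
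\end{cor}

This covers the stiffness matrix of every symmetric, bounded, measurable, uniformly elliptic diffusion coefficient, rounded symmetrically to a sufficiently large multiple of $\log n$ bits.

\begin{proof}
Take the natural interpolation matrices, whose entries are $0$, $\frac12$, and $1$. Let $h_j=2^{j-1}h_1$ be the nominal mesh size on level $j$, and let the coarsest level be the first mesh with an interior vertex. For a large constant $R$, let the pattern of $P_j$ contain all pairs of nodes within distance $Rh_j$, and that of $A_j$ all pairs within distance $4Rh_j$. Since $2Rh_j+4Rh_{j-1}=4Rh_j$, (S) holds with bounded $m$. Assumption (i) holds with $\theta=\frac12$.

Galerkin coarsening preserves spectral equivalence. Hence the unscaled $A_j$ has condition number $O(h_j^{-2})$ and diagonal entries of order $h_j^{d-2}$. In particular, (ii) holds with $q=O(\log n)$, and we may take $q\ge c\log_2n$. The optimality theorem for the BPX preconditioner \cite{Os,BY} states that, for the Laplacian, the eigenvalues of $\sum_jh_j^{2-d}\Pi_j\Pi_j^tA$ lie in a fixed compact subinterval of $(0,\infty)$. By spectral equivalence, the same holds for $\sum_j\Pi_jD_j^{-1}\Pi_j^tA$ with our $A$. The additive step therefore satisfies (iii) for a small fixed $\omega$, and Theorem~\ref{thm:cost} applies.
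\end{proof}

\section{Conclusion}\label{sec:concl}

The theory of \cite{MT,MBT,TBM} ties the precision of the cycle and of the update to $\kappa^{1/2}$, and the precision of the residual to $\kappa$. For sparse Galerkin hierarchies with stable relaxation, Theorem~\ref{thm:ov} and Lemmas~\ref{lem:res} and~\ref{lem:cascade} remove all three dependences from the iteration. Precision beyond the target accuracy and a few guard bits is needed only to form the factors, to restrict the right-hand side, and to assemble the answer, and each of these is done once. Under the assumptions of Theorem~\ref{thm:cost}, a solve with an arbitrary right-hand side then costs at most a factor $O(\log^2q)$ more than the length of its input.

The gain comes from shorter numbers: the count of arithmetic operations is still $O(nq)$. The results are asymptotic, and we report no experiments. In particular, $G_j$ may have up to $m$ times as many entries as $A_j$ on the coarse levels, which would matter in an implementation. We do not know whether the factor $\log\log n$ in Theorem~\ref{thm:cost}(b) can be removed.

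\end{document}
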